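# Singular Value Lower Bounds for Convolutional Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral norm of a depthwise convolution is at most the $\ell_1$ norm of its filter, wherever the taps are placed and wherever the filter is applied. We ask whether the same norm bounds all the singular values from below, again for every layout. We show that it does, and we identify the worst case. For a filter with $k$ taps applied at $m$ positions, we bound the product of the $j$ smallest singular values. The one-dimensional binomial filter attains the bound asymptotically for every ratio $j/m$. We also bound each singular value separately, with an optimal leading constant. For the smallest one, we determine the exact asymptotics of the worst case as $m\to\infty$. The main tool is a pointwise lower bound for polynomials with few terms. It also lowers the constant in the Turán–Nazarov inequality on the circle from $14$ to $2$, and to the optimal $4/\pi$ in the limit of small sets.

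## 1 Introduction

Convolutional layers are the basic linear maps of vision networks, and much of their behaviour is governed by their singular values. The largest one enters Lipschitz and generalization bounds. The small ones determine how strongly a back-propagated signal can be attenuated, and their product determines the volumes on which covering numbers depend.

Lin and Zhang (2019) describe a layer by index vectors that list the pixels read by each application of a filter $w$. For the resulting matrix $\Omega(w)$ they show that the largest eigenvalue of $\Omega(w)\Omega(w)^\top$ is at most $\|w\|_1^2$. This bound involves neither the image size nor the stride, and it survives dilation and irregular sampling.

This suggests a question about the rest of the spectrum. *Given only $\|w\|_1$ and the number of taps, how small can the singular values of $\Omega(w)$ be, and which filter and layout are the worst?* As far as we know, only the smallest singular value has been studied in this generality, and its rate was left open. Toeplitz theory does not apply, since the positions are arbitrary and the taps may be arbitrarily far apart.

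Our approach starts from a decomposition of sparse polynomials due to Nazarov (1993). He follows one of its two parts and estimates the loss at each step. We keep both parts and collect all the losses in a single holomorphic self-map of the disc. Our contributions are the following.

- We prove a pointwise lower bound for polynomials with $k$ terms that is an equality for $(1-z)^{k-1}$ (Theorem 6).
- We deduce layout-free lower bounds for the whole singular spectrum, with optimal constants (Theorem 2).
- We find the worst smallest singular value up to a factor $1+o(1)$ as $m\to\infty$. No layout in any dimension is asymptotically worse than the ordinary one-dimensional convolution (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states and proves the main theorems. Section 5 treats other convolution operations, Section 6 compares bounds, and Section 7 lists what remains open.

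## 2 Related Work

In deep learning, most attention has gone to the top of the spectrum. It appears in the generalization bounds of Lin and Zhang (2019) and Long and Sedghi (2020), and Runkel et al. (2021) estimate it for depthwise layers. Sedghi et al. (2019) compute all singular values of a given layer with circular padding. For a fixed filter and consecutive positions, the limiting spectrum is given by Szegő's theorem, and the smallest eigenvalue was studied by Parter (1961) and Böttcher and Widom (2007). These descriptions of the spectrum depend on the layout.

The closest work is that of Walk and Jung (2013) and Walk, Jung and Pfander (2017). They prove that $\|w*x\|_2\ge\alpha(k,m)\|w\|_2\|x\|_2$ for all $k$-sparse $w$ and $m$-sparse $x$, with a constant $\alpha(k,m)>0$ independent of the supports. This is the worst smallest singular value in our problem. Their lower bound is a minimum of Toeplitz determinants of large order, and it does not identify the rate.

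Two lines of work on sparse polynomials are also relevant. If $f$ has $k$ terms with coefficient vector $w$, and $E$ is a subset of the unit circle of normalized measure $\delta$, then Nazarov (1993) proved $\|w\|_1\le(14/\delta)^{k-1}\sup_E|f|$. For consecutive exponents and the supremum norm, the sharp inequality is due to Tikhonov and Yuditskii (2020). Dobrowolski and Smyth (2017) and Akhtari and Vaaler (2019) bound the coefficients by the Mahler measure $M(f)$, and the latter result gives $\|w\|_1\le2^{k-1}M(f)$. Theorem 6 implies this inequality and sharpens Nazarov's. Its form is modelled on the classical fact that a polynomial of degree $n$ without zeros in the disc equals $f(0)(1-\omega)^n$ for a self-map $\omega$ of the disc.

## 3 Preliminaries

This section defines the matrix of a filter, translates it into polynomials, and states the results that we quote.

### 3.1 The Matrix of One Filter

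A *layout* consists of distinct tap offsets $p_1,\dots,p_k\in\mathbb Z^D$ and distinct positions $t_1,\dots,t_m\in\mathbb Z^D$, for any $D\ge1$. The $j$th application of the filter reads the pixels
$$S_j=(t_j+p_1,\dots,t_j+p_k).$$
For a nonzero filter $w\in\mathbb C^k$, the $j$th row of $\Omega(w)$ carries the entries of $w$ in the columns $S_j$ and is zero elsewhere. This covers every stride, dilation and filter shape, without padding. The layout is *consecutive* if $D=1$, $p_i=i-1$ and $t_j=j-1$.

We list the singular values of $\Omega(w)$ in increasing order, $s_1\le\dots\le s_m$. We set
$$\alpha(k,m)=\inf\frac{s_1}{\|w\|_2},$$
where the infimum is over all layouts and all complex filters. Every lower bound below applies in particular to real filters.

### 3.2 Symbols

Some homomorphism $\mathbb Z^D\to\mathbb Z$ is injective on the finitely many pixels that are read. Applying it leaves $\Omega(w)$ unchanged, so we assume $D=1$.

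Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. Integrals over $\mathbb T$, the norm $\|\cdot\|_2$ and the measure $|E|$ are normalized so that $|\mathbb T|=1$. For a Laurent polynomial $f$, let $\|f\|_A$ be the sum of the moduli of its coefficients. The *symbol* of the filter is $f(z)=\sum_iw_iz^{p_i}$, so $\|f\|_A=\|w\|_1$. For a row vector $x\in\mathbb C^m$ put $g_x(z)=\sum_jx_jz^{t_j}$. Parseval's identity gives
$$\|x\,\Omega(w)\|_2^2=\int_{\mathbb T}|f|^2|g_x|^2.\tag{1}$$
Hence $s_m\le\|w\|_1$. Also, $\alpha(k,m)$ is the infimum of $\|fg\|_2/(\|f\|_2\|g\|_2)$ over $f$ and $g$ with at most $k$ and $m$ terms, so it is symmetric in $k$ and $m$.

### 3.3 Analytic Tools

A *Schwarz function* is a holomorphic map $\omega:\mathbb D\to\mathbb D$ with $\omega(0)=0$. Almost everywhere on $\mathbb T$ it has a radial limit different from $1$. We use three published results.

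- **Subordination** (Littlewood, 1925). If $h$ is subharmonic on $\mathbb D$ and $\omega$ is a Schwarz function, then $\int_{\mathbb T}h(\omega(\rho z))\le\int_{\mathbb T}h(\rho z)$ for $0<\rho<1$.
- **Szegő's theorem** (Grenander and Szegő, 1958). For a fixed filter and the consecutive layout, the empirical distribution of $s_1,\dots,s_m$ converges weakly, as $m\to\infty$, to the distribution of $|f|$ on $\mathbb T$.
- **Turán's lemma for large sets** (Nazarov, 2000), in a weakened form. There is an absolute constant $C_0\ge1$ such that, if $g$ has at most $m$ terms and $|E|\ge1/2$, then
$$\|g\|_2\le C_0\,e^{C_0m|\mathbb T\setminus E|}\Big(\int_E|g|^2\Big)^{1/2}.\tag{2}$$

## 4 Singular Value Bounds for a Single Filter

This section contains the main theorems. We first define the quantities that appear in them.

**Definition 1.** For $0<\delta\le1$, let
$$\mathscr G(\delta)=\exp\Big(\frac1\delta\int_0^\delta\ln\sin\frac{\pi y}2\,dy\Big),\qquad \mathscr T(\delta)=\frac1{1+\cot(\pi\delta/4)}.$$
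For an integer $\nu\ge1$, let
$$\kappa_\nu=\inf\frac{\|P(d/dy)\,v\|_{L^2}}{\|v\|_{L^2}},$$
where $P$ ranges over monic complex polynomials of degree $\nu$ and $v$ over nonzero functions in $C_c^\infty(0,1)$.

**Remark.** The ratio $\mathscr G(\delta)/\delta=\exp\int_0^1\ln\big(\delta^{-1}\sin(\pi\delta y/2)\big)dy$ decreases from $\pi/(2e)$ to $1/2$. The function $\mathscr T(\delta)=\frac12-\frac12\tan\frac{\pi(1-\delta)}4$ is increasing and concave, so $\mathscr T(\delta)/\delta$ decreases from $\pi/4$ to $1/2$. In particular both $\mathscr G(\delta)$ and $\mathscr T(\delta)$ are at least $\delta/2$.

**Theorem 2 (All singular values).** *Let $w$ have $k\ge2$ taps. For every layout and every $1\le j\le m$,*
$$(s_1s_2\cdots s_j)^{1/j}\ \ge\ \|w\|_1\,\mathscr G(j/m)^{k-1},\tag{3}$$
$$s_j\ \ge\ \frac{\|w\|_1}{\sqrt{2k-1}}\,\mathscr T(j/m)^{k-1}.\tag{4}$$
*Conversely, take the consecutive layout, put $j=\lceil\delta m\rceil$, and let $m\to\infty$.*

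1. *For the binomial filter, with symbol $(1-z)^{k-1}$, the ratio of the two sides of (3) tends to $1$ for every $\delta\in(0,1]$.*
2. *For every $\delta\in(0,1)$, some real filter satisfies $\limsup s_j\le2\|w\|_1\tan(\pi\delta/4)^{k-1}$.*

**Theorem 3 (Smallest singular value).** *For every fixed $k\ge2$,*
$$\lim_{m\to\infty}m^{k-1}\alpha(k,m)=\kappa_{k-1}\binom{2k-2}{k-1}^{-1/2},\tag{5}$$
*and the limit is the same if only the consecutive layout is allowed. Moreover, there is an absolute constant $c_0>0$ such that, for all $2\le k\le m$,*
$$(c_0k/m)^{k-1}\le\alpha(k,m)\le\sqrt k\,(k/m)^{k-1}.\tag{6}$$

**Remark.** Both $\mathscr T(\delta)$ and $\tan(\pi\delta/4)$ behave like $\pi\delta/4$ for small $\delta$, so the constant $\pi/4$ in the base of (4) cannot be increased. For $k=2$ we have $\kappa_1=\pi$, and (5) reads $\alpha(2,m)\sim\pi/(\sqrt2\,m)$. The estimate (6) can also be deduced from Nazarov's two inequalities alone. We include it to cover the range where $k$ grows with $m$, and it is the only place where (2) is used.

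The proofs are arranged as follows:
$$\text{removing one tap}\ \xrightarrow{(a)}\ \text{pointwise bound}\ \begin{cases}\xrightarrow{(b)}\ \text{Theorem 2},\\[2pt] \xrightarrow{(c)}\ \text{Theorem 3}.\end{cases}$$

- Step (a) is an induction on the number of taps (Section 4.1).
- Step (b) combines a trace inequality with subordination (Section 4.2).
- Step (c) shows that nearly extremal filters have bounded degree, and then passes to a continuum limit (Section 4.3).

### 4.1 A Pointwise Bound for the Symbol

For $a>0$ and $\nu\ge0$, let $\mathcal M(a,\nu)$ be the set of measurable functions $u$ on $\mathbb T$ such that
$$u\ge a\,\Big|\frac{1-\omega}2\Big|^{\nu}\quad\text{almost everywhere, for some Schwarz function }\omega.$$
Since $|1-\omega|\le2$, this set grows with $\nu$.

**Lemma 4.** *Let $u_i\in\mathcal M(a_i,\nu_i)$ for $i=1,2$, and let $\lambda>0$. Then $u_1^\lambda\in\mathcal M(a_1^\lambda,\lambda\nu_1)$ and $u_1u_2\in\mathcal M(a_1a_2,\nu_1+\nu_2)$. If $\nu_1=\nu_2=\nu$, then $u_1+u_2\in\mathcal M(a_1+a_2,\nu)$.*

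**Proof.** The claim on powers is immediate. The function $\log(1-z)$ maps $\mathbb D$ conformally onto
$$\{x+iy:\ |y|<\pi/2,\ x<\ln(2\cos y)\},$$
which is convex. So for Schwarz functions $\omega_1,\omega_2$ and $0\le\lambda\le1$, the equation $1-\omega=(1-\omega_1)^\lambda(1-\omega_2)^{1-\lambda}$ defines a Schwarz function $\omega$. Taking $\lambda=\nu_1/(\nu_1+\nu_2)$ proves the claim on products, the case $\nu_1=\nu_2=0$ being trivial.

For sums, put $\lambda=a_1/(a_1+a_2)$. The weighted AM–GM inequality gives
$$u_1+u_2\ge(a_1+a_2)\,(u_1/a_1)^\lambda(u_2/a_2)^{1-\lambda},$$
and the first two claims apply. ∎

For a polynomial $f$ of degree $N\ge1$ with $f(0)\ne0$, Nazarov's decomposition is
$$f_+=\frac{zf'}N,\qquad f_-=f-f_+.$$
The coefficient of $z^p$ is multiplied by $p/N$ in $f_+$ and by $1-p/N$ in $f_-$. Thus each of $f_+$ and $f_-$ has exactly one term fewer than $f$, and
$$\|f_+\|_A+\|f_-\|_A=\|f\|_A.\tag{7}$$

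**Lemma 5.** *There is a Schwarz function $\omega$ such that, almost everywhere on $\mathbb T$,*
$$|f|\ \ge\ \Big|\frac{1-\omega}2\Big|\,\big(|f_+|+|f_-|\big).$$

**Proof.** Let $\zeta_1,\dots,\zeta_N$ be the roots of $f$. Then
$$\varphi:=\frac{f_+-f_-}f=\frac1N\sum_{l=1}^N\frac{z+\zeta_l}{z-\zeta_l},\qquad \frac{f_\pm}f=\frac{1\pm\varphi}2.$$
Put $b_l=1/\zeta_l$ if $|\zeta_l|\ge1$ and $b_l=\overline{\zeta_l}$ otherwise, and let $K_l(z)=(1+b_lz)/(1-b_lz)$. On $\mathbb T$, the $l$th summand equals $-K_l$ in the first case and $\overline{K_l}$ in the second.

Each $K_l$ has positive real part in $\mathbb D$ and equals $1$ at the origin. The same holds for $F=\frac1N\sum_lK_l$, so $\omega=(F-1)/(F+1)$ is a Schwarz function. On $\mathbb T$, away from the roots,
$$\operatorname{Im}\varphi=-\operatorname{Im}F,\qquad|\operatorname{Re}\varphi|\le\operatorname{Re}F.$$
The function $|1+x+iy|+|1-x-iy|$ is even in $y$, and it is even and convex in $x$. It is therefore nondecreasing in $|x|$, and
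$$\frac{|f_+|+|f_-|}{|f|}=\frac{|1+\varphi|+|1-\varphi|}2\le\frac{|1+F|+|1-F|}2\le|1+F|=\frac2{|1-\omega|}.\qquad∎$$

**Theorem 6.** *If $f\ne0$ is a Laurent polynomial with at most $k$ terms, then there is a Schwarz function $\omega$ with*
$$|f|\ \ge\ \|f\|_A\,\Big|\frac{1-\omega}2\Big|^{k-1}\quad\text{almost everywhere on }\mathbb T.$$

**Proof.** We show $|f|\in\mathcal M(\|f\|_A,k-1)$ by induction on $k$. This is clear for a monomial. Otherwise, multiply $f$ by a power of $z$ so that it is a polynomial with $f(0)\ne0$. By induction, $|f_\pm|\in\mathcal M(\|f_\pm\|_A,k-2)$. By (7) and the rule for sums, $|f_+|+|f_-|\in\mathcal M(\|f\|_A,k-2)$. Lemma 5 and the rule for products finish the proof. ∎

**Corollary 7.** *If $u\in\mathcal M(a,\nu)$ with $\nu>0$, then*
$$\big|\{u<a\,\mathscr T(\delta)^\nu\}\big|\le\delta\qquad(0<\delta\le1).\tag{8}$$
*Consequently, if $f$ has at most $k$ terms and $|E|>0$, then*
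$$\|f\|_A\le\Big(1+\cot\frac{\pi|E|}4\Big)^{k-1}\sup_E|f|\le\Big(\frac2{|E|}\Big)^{k-1}\sup_E|f|.\tag{9}$$

**Proof.** We use the harmonic majorant from the standard proof of Kolmogorov's weak-type inequality. Let $F=(1+\omega)/(1-\omega)$ and $R=\cot(\pi\delta/4)$. Almost everywhere on the set in (8) we have $|1+F|=2/|1-\omega|>1+R$, and hence $|F|>R$.

For $\operatorname{Re}\zeta>0$, let $\vartheta(\zeta)\in(0,\pi)$ be the angle subtended at $\zeta$ by the segment $[-iR,iR]$, and put $H=2-2\vartheta/\pi$. This function is harmonic and positive. It is at least $1$ for $|\zeta|\ge R$, and $H(1)=\frac4\pi\arctan(1/R)=\delta$. The mean value property gives $\int_{\mathbb T}H(F(\rho z))=\delta$. Letting $\rho\to1$, Fatou's lemma gives $|\{|F|>R\}|\le\delta$, which proves (8).

For (9), the cases $k=1$ and $f=0$ are trivial. Otherwise apply (8) to $u=|f|$ with $\delta<|E|$, and let $\delta$ increase to $|E|$. ∎

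### 4.2 Bounds for All Singular Values

We prove (3) and (4) in a form that will be reused in Section 5.

**Proposition 8.** *Let $\Omega$ be a matrix with $m$ rows such that $\|x\Omega\|_2^2=\int_{\mathbb T}u^2|g_x|^2$ for all $x$, where $u\in\mathcal M(a,\nu)$ is bounded and $\nu>0$. Then its singular values satisfy*
$$(s_1\cdots s_j)^{1/j}\ge a\,\mathscr G(j/m)^\nu,\qquad s_j\ge\frac{a\,\mathscr T(j/m)^\nu}{\sqrt{2\nu+1}}.$$

**Proof.** Let $g_1,\dots,g_m$ be the polynomials associated with an orthonormal basis of left eigenvectors of $\Omega\Omega^*$. Then $\int|g_i|^2=1$ and $s_i^2=\int u^2|g_i|^2>0$. Also $\sum_i|g_i(z)|^2=\sum_i|z^{t_i}|^2=m$ on $\mathbb T$. Jensen's inequality now gives the trace inequality of Berezin (1972): for every convex $\Phi\ge0$ on $(0,\infty)$,
$$\frac1m\sum_{i=1}^m\Phi(s_i^2)\le\int_{\mathbb T}\Phi(u^2).\tag{10}$$

Put $\delta=j/m$, $b(y)=\ln a+\nu\ln\sin(\pi y/2)$ and $\lambda=b(\delta)$. The function
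$$h(\zeta)=\Big(\lambda-\ln a-\nu\ln\Big|\frac{1-\zeta}2\Big|\Big)_+$$
is subharmonic on $\mathbb D$. Apply subordination and let $\rho\to1$. We use Fatou's lemma on the left and dominated convergence on the right, which is valid because $|1-\rho z|\ge|1-z|/2$. This gives
$$\int_{\mathbb T}(\lambda-\ln u)_+\le\int_{\mathbb T}h\circ\omega\le\int_{\mathbb T}h=\int_0^\delta(\lambda-b(y))\,dy.$$
Taking $\Phi(x)=(\lambda-\frac12\ln x)_+$ in (10), we obtain
$$\frac1m\sum_{i\le j}(\lambda-\ln s_i)\le\int_0^\delta(\lambda-b(y))\,dy.$$
The terms in $\lambda$ cancel, and the first bound follows.

By (8), $u$ stochastically dominates $a\mathscr T(y)^\nu$ with $y$ uniform on $(0,1)$. Take $\Phi(x)=(\lambda-x)_+$ in (10), now with $\lambda=a^2\mathscr T(\delta)^{2\nu}$. The same cancellation gives
$$s_j^2\ge\frac1j\sum_{i\le j}s_i^2\ge\frac{a^2}\delta\int_0^\delta\mathscr T(y)^{2\nu}dy\ge\frac{a^2\mathscr T(\delta)^{2\nu}}{2\nu+1},$$
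where the last step uses $\mathscr T(y)\ge\mathscr T(\delta)\,y/\delta$. ∎

**Proof of Theorem 2.** Put $\nu=k-1$. Inequalities (3) and (4) follow from (1), Theorem 6 and Proposition 8.

For the binomial filter, $|f(e^{i\theta})|=\|w\|_1|\sin(\theta/2)|^\nu$. By Szegő's theorem, the nonpositive functions $y\mapsto\ln(s_{\lceil ym\rceil}/\|w\|_1)$ converge on $(0,1)$ to $\nu\ln\sin(\pi y/2)$. Integrating over $(0,j/m)$ and using Fatou's lemma gives
$$\limsup\,(s_1\cdots s_j)^{1/j}\le\|w\|_1\mathscr G(\delta)^\nu.$$
Together with (3), this proves statement 1.

For statement 2, take the Chebyshev filter
$$f(e^{i\theta})=e^{i\nu\theta/2}\,T_\nu\Big(\frac{\cos(\theta/2)}{\sin(\pi\delta/2)}\Big),\tag{11}$$
where $T_\nu$ is the Chebyshev polynomial. This is a real polynomial of degree $\nu$ in $e^{i\theta}$. Since $T_\nu(x)\ge\frac12(x+\sqrt{x^2-1})^\nu$ for $x\ge1$, we have $\|w\|_1\ge f(1)\ge\frac12\cot(\pi\delta/4)^\nu$.

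On the closed arc $|\theta-\pi|\le\pi\delta$ we have $|f|\le1$. Hence, for each $\eta>0$, the open set $\{|f|<1+\eta\}$ has measure greater than $\delta$. Szegő's theorem gives $\limsup s_j\le1$, which proves statement 2. ∎

### 4.3 The Smallest Singular Value

Throughout this subsection $\nu=k-1$.

**Proof of (6).** Let $f$ and $g$ have at most $k$ and $m$ terms, and put $\delta=k/(2m)$. By (8), the set $E=\{|f|\ge\|f\|_A(\delta/2)^\nu\}$ satisfies $|\mathbb T\setminus E|\le\delta\le1/2$. By (2),
$$\|fg\|_2\ge\|f\|_A\Big(\frac k{4m}\Big)^\nu C_0^{-1}e^{-C_0k/2}\|g\|_2.$$
As $\|f\|_A\ge\|f\|_2$ and $k/2\le\nu$, the lower bound holds with $c_0=1/(4C_0e^{C_0})$.

For the upper bound, let $q=\lceil m/k\rceil$, $f=(1-z)^\nu$ and $g=(1+z+\dots+z^{q-1})^k$. Then $\deg g<m$. The polynomial $g$ has at most $kq$ coefficients, with sum $q^k$, so $\|g\|_2\ge q^k/\sqrt{kq}$. The product $fg=(1-z^q)^\nu(1+\dots+z^{q-1})$ has norm $\sqrt q\,\|f\|_2$. Hence $\alpha(k,m)\le\sqrt k\,q^{-\nu}$. ∎

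From now on $k$ is fixed and the other objects vary along a sequence. We write $X\lesssim Y$ if $X\le CY$ with $C$ constant along the sequence. A polynomial is *primitive* if its constant term is nonzero and its exponents have greatest common divisor $1$. Every Laurent polynomial with at least two terms has the form $z^b\tilde f(z^q)$ with $\tilde f$ primitive.

The next lemma shows that (9) can be tight up to a constant on small sets only for polynomials of bounded degree.

**Lemma 9.** *Let $k\ge2$ and $\varepsilon\to0$. Let $f$ be primitive with at most $k$ terms, and let $1\lesssim\|f\|_A\lesssim1$. Suppose that $|f|\lesssim\varepsilon^\nu$ on a set $E$ with $|E|\gtrsim\varepsilon$. Then $f$ eventually has exactly $k$ terms, and its degree $N$ is bounded.*

**Proof.** Inequality (9) has the following consequence.

> $(*)$ If $h$ has at most $k-1$ terms and $|h|\lesssim\varepsilon^\nu$ on a set of measure $\gtrsim\varepsilon$, then $\|h\|_A\lesssim\varepsilon$.

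Hence $f$ eventually has exactly $k$ terms. We bound $N$ by induction on $k$. For $k=2$, primitivity gives $N=1$. Let $k\ge3$.

*Step 1: a large part of $E$ lies in a set with a small quotient set.* Let $\omega$ be given by Lemma 5. Apply (8) to $|1-\omega|/2$ with $\delta=|E|/2$. This yields $E'\subset E$ with $|E'|\ge|E|/2$ on which $|1-\omega|\gtrsim\varepsilon$, and therefore $|f_+|+|f_-|\le C\varepsilon^{\nu-1}$ on $E'$.

By (7), one of $f_+$ and $f_-$ has norm at least $\|f\|_A/2$. Write it as $z^b\tilde f(z^q)$ with $\tilde f$ primitive. Let $\tilde B=\{|\tilde f|\le C\varepsilon^{\nu-1}\}$, and let $B\supset E'$ be its preimage under $z\mapsto z^q$. Then $|\tilde B|=|B|\gtrsim\varepsilon$, while (9) gives $|\tilde B|\lesssim\varepsilon$.

By induction $\tilde f$ has bounded degree, so $\tilde B$ is a union of boundedly many arcs. The quotient set $\tilde B\tilde B^{-1}$ thus has measure $\lesssim\varepsilon$. The same is true of its preimage, which contains $BB^{-1}$.

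*Step 2: many rotations almost fix every monomial of $f$.* Let $r(\zeta)=|\{z\in E':\zeta z\in E'\}|$ for $\zeta\in\mathbb T$. We have $\int r=|E'|^2\gtrsim\varepsilon^2$ and $r\le|B|\lesssim\varepsilon$, and $r$ vanishes outside $BB^{-1}$. Hence $r\gtrsim\varepsilon$ on a set $H$ with $|H|\gtrsim\varepsilon$.

Let $\zeta\in H$ and let $p$ be an exponent of $f$. The polynomial $f(\zeta z)-\zeta^pf(z)$ has at most $k-1$ terms, and its modulus is $\lesssim\varepsilon^\nu$ on a set of measure $r(\zeta)$. By $(*)$, its coefficients are $\lesssim\varepsilon$. If $p^*$ is the exponent of a largest coefficient of $f$, it follows that $|\zeta^{p^*}-\zeta^p|\lesssim\varepsilon$. This holds for every exponent $p$, including $0$. Therefore
$$|\zeta^p-1|\lesssim\varepsilon\quad\text{for all }\zeta\in H\text{ and all exponents }p\text{ of }f.$$

*Step 3: the degree is bounded.* Taking $p=N$, each $\zeta\in H$ lies within $O(\varepsilon/N)$ of an $N$th root of unity $\xi$. Since $p\le N$, this root also satisfies $|\xi^p-1|\lesssim\varepsilon$ for all exponents $p$. As $|H|\gtrsim\varepsilon$, a fraction $\gtrsim1$ of the $N$th roots of unity has this property.

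The map $\xi\mapsto\xi^p$ sends the $N$th roots evenly onto the $d_p$th roots, where $d_p=N/\gcd(N,p)$. So that fraction is $\lesssim\varepsilon+1/d_p$, and each $d_p$ is bounded. By primitivity, $N$ is the least common multiple of these $k$ numbers. ∎

**Proof of (5).** *Upper bound.* Fix $P$ and $v$ as in Definition 1, and put
$$f(z)=m^{-\nu}P\big(m(1-z)\big),\qquad g(z)=\sum_{j=0}^{m-1}v(j/m)z^j.$$
This is a consecutive layout. Since $f\to(1-z)^\nu$, we have $\|f\|_2^2\to\binom{2\nu}\nu$. Multiplication by $m(1-z)$ acts on coefficients as a difference quotient, so the coefficients of $m^\nu fg$ are $(P(d/dy)v)(j/m)+O(1/m)$. Passing to Riemann sums and then to the infimum over $P$ and $v$ gives
$$\limsup m^\nu\alpha(k,m)\le\kappa_\nu\binom{2\nu}\nu^{-1/2}.$$

*Lower bound.* Choose a sequence $m\to\infty$, and $f,g$ with at most $k$ and $m$ terms, such that $\|f\|_2=\|g\|_2=1$ and $m^\nu\|fg\|_2$ tends to $\liminf m^\nu\alpha(k,m)$. We pass to subsequences freely.

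*Step 1: reductions.* Write $f=z^b\tilde f(z^q)$ with $\tilde f$ primitive. Sorting the exponents of $g$ by residue modulo $q$ splits both $g$ and $fg$ into orthogonal pieces. For one piece the ratio $\|fg\|_2/\|g\|_2$ is no larger than before. Keeping that piece, shifting it and substituting $z$ for $z^q$, we may assume that $f$ is primitive.

Let $E_R=\{|f|\le Rm^{-\nu}\}$. Since $\|fg\|_2\lesssim m^{-\nu}$ and $g$ has at most $m$ terms,
$$\int_{E_R}|g|^2\ge1-C/R^2,\qquad|g|^2\le m.\tag{12}$$
So $|E_R|\ge1/(2m)$ for a large constant $R$. By Lemma 9 with $\varepsilon=1/m$, we may assume that $f$ has fixed exponents $0=p_0<\dots<p_\nu=N$.

A gap longer than $N$ between successive exponents of $g$ also splits $g$ and $fg$ orthogonally. We may therefore assume that the exponents of $g$ lie in $[0,Nm)$, and (12) still holds. Finally, $E_R$ consists of boundedly many arcs, so it contains an arc of length $\gtrsim1/m$. After rotating $f$ and $g$, this arc is centred at $1$.

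*Step 2: the limit of the filter.* Let $f\to f_\infty=\sum_jc_jz^{p_j}$, so that $\sum_j|c_j|^2=1$. Put $Q_m(\xi)=m^\nu f(e^{i\xi/m})$. These entire functions are uniformly bounded on a fixed real interval around $0$, and $|Q_m^{(l)}|\le\sqrt k\,N^lm^{\nu-l}$ on $\mathbb R$. By Taylor's formula, their derivatives of order less than $\nu$ at $0$ are bounded too. Thus we may assume that $Q_m$ converges locally uniformly on $\mathbb C$ to a polynomial $Q$ of degree at most $\nu$.

The boundedness of those derivatives gives $\sum_jc_jp_j^l=0$ for $0\le l<\nu$. Put $\beta=\sum_jc_jp_j^\nu/\nu!$, so that the coefficient of $\xi^\nu$ in $Q$ is $i^\nu\beta$. Solving the Vandermonde system gives
$$c_j=\frac{\nu!\,\beta}{\prod_{l\ne j}(p_j-p_l)}.$$
The exponents are distinct integers, so $|c_j|\le|\beta|\binom\nu j$. Summing the squares yields
$$|\beta|\ge\binom{2\nu}\nu^{-1/2}.\tag{13}$$

In particular every $c_j$ is nonzero, and $f_\infty$ vanishes to order exactly $\nu$ at $1$. Any other zero $\zeta\in\mathbb T$ has order less than $\nu$. Indeed, otherwise $(c_j\zeta^{p_j})_j$ would solve the same $\nu$ homogeneous equations and be proportional to $(c_j)_j$. Since $p_0=0$, this gives $\zeta^{p_j}=1$ for all $j$, and so $\zeta=1$ by primitivity.

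*Step 3: $g$ concentrates near $1$.* The roots of $f$ converge to those of $f_\infty$. By Hurwitz's theorem applied to $Q_m\to Q$, the $\nu$ roots that tend to $1$ lie within $O(1/m)$ of it. Factoring $f$, we see that the points of $E_R$ near $1$ lie in an arc $|\theta|\le C_R/m$.

Near a zero of $f_\infty$ of order $l<\nu$, the points of $E_R$ lie within $O(m^{-\nu/l})=o(1/m)$ of a root of $f$. Away from the zeros of $f_\infty$, the set $E_R$ is eventually empty. By (12), for each fixed $R$,
$$\int_{|\theta|\le C_R/m}|g(e^{i\theta})|^2\,\frac{d\theta}{2\pi}\ge1-C/R^2-o(1).\tag{14}$$

*Step 4: the limit of $g$.* Write $g=\sum_jx_jz^j$ and define $v_m(y)=\sqrt m\,x_{\lfloor my\rfloor}$. This function has $L^2$ norm $1$, is supported in $[0,N]$, and is nonzero on a set of Lebesgue measure at most $1$. We may assume that $v_m$ converges weakly to some $v$. Put $\hat v(\xi)=\int v(y)e^{i\xi y}dy$ and $G_m(\xi)=m^{-1/2}g(e^{i\xi/m})$. Then
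$$\hat v_m(\xi)=G_m(\xi)\,\frac{e^{i\xi/m}-1}{i\xi/m},\qquad|G_m|\le1.$$
So $G_m\to\hat v$ pointwise and boundedly on $\mathbb R$. By (14), $\|v\|_{L^2}^2\ge1-C/R^2$ for every $R$. Hence $\|v\|_{L^2}=1$ and the convergence is strong. Passing to an almost everywhere convergent subsequence shows that $\{v\ne0\}$ has measure at most $1$.

Fatou's lemma gives
$$\liminf m^{2\nu}\|fg\|_2^2=\liminf\int_{-\pi m}^{\pi m}|Q_mG_m|^2\frac{d\xi}{2\pi}\ge\int_{\mathbb R}|Q\hat v|^2\frac{d\xi}{2\pi}=|\beta|^2\,\|P(d/dy)v\|_{L^2}^2\tag{15}$$
for a monic polynomial $P$ of degree $\nu$. In particular $v$ belongs to the Sobolev space $H^\nu(\mathbb R)$.

*Step 5: splitting into intervals.* Let $U$ be the open set where at least one of the continuous functions $v,v',\dots,v^{(\nu-1)}$ is nonzero. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence $U$ has measure at most $1$.

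Let $I$ be a component of $U$, of length $\ell\le1$. On $I$ the function $v$ belongs to $H_0^\nu(I)$, the closure of $C_c^\infty(I)$. Rescale $I$ to $(0,1)$. Since $\ell^\nu P(s/\ell)$ is monic in $s$,
$$\|P(d/dy)v\|_{L^2(I)}\ge\kappa_\nu\,\ell^{-\nu}\|v\|_{L^2(I)}\ge\kappa_\nu\|v\|_{L^2(I)}.$$
Summing the squares over the components gives $\|P(d/dy)v\|_{L^2}\ge\kappa_\nu$. Combined with (13) and (15), this is the lower bound in (5). ∎

## 5 Extensions to Other Convolution Operations

Lemma 4 lets us add and multiply symbols, and this carries Theorem 2 over to several common layers. In each case we reduce to $D=1$ as in Section 3.2.

### 5.1 Standard Convolution

**Proposition 10.** *Let one filter read $c$ input channels, with a slice $w^i$ of $k\ge2$ taps on channel $i$. Then (3) and (4) hold with $\|w\|_1$ replaced by $(\sum_i\|w^i\|_1^2)^{1/2}$.*

**Proof.** Identity (1) holds with $|f|^2$ replaced by $u^2=\sum_i|f_i|^2$, where the $f_i$ are the symbols of the nonzero slices. By Theorem 6 and Lemma 4, $u^2\in\mathcal M(\sum_i\|w^i\|_1^2,\,2k-2)$. Take square roots and apply Proposition 8. ∎

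**Remark.** With several filters, even the rank can depend on the layout. Consider two filters on two channels with matrix symbol
$$\begin{pmatrix}z^{p_1}&z^{p_2}\\ z^{p_2}&z^{p_3}\end{pmatrix},$$
applied at $m$ consecutive positions. For the offsets $(0,1,3)$ the determinant is a nonzero polynomial, so the $2m$ rows are independent. For the offsets $(0,1,2)$, the second filter at position $t$ repeats the first at $t+1$, and $m-1$ singular values vanish.

### 5.2 Depthwise Convolution

The matrix of a depthwise layer is block diagonal with blocks $\Omega(w^i)$, and Theorem 2 applies to each block. A composition of $L$ filters may have $k_1\cdots k_L$ taps, but its exponent grows only additively.

**Proposition 11.** *Compose nonzero filters $w_1,\dots,w_L$ with $k_1,\dots,k_L\ge2$ taps, and evaluate the result at $m$ positions. The conclusions of Proposition 8 hold with $a=\prod_l\|w_l\|_1$ and $\nu=\sum_l(k_l-1)$.*

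**Proof.** The symbol of the composition is the product of the symbols. Apply Theorem 6 and the rule for products. ∎

**Remark.** Padding can make the matrix singular, as the circular convolution with $(1,-1)$ shows. If $b$ rows touch the padding, Theorem 2 applies to the other $m-b$ rows. By Cauchy interlacing, its bound on their $j$th singular value also bounds the $(j+b)$th singular value of the padded matrix.

### 5.3 Pointwise Convolution

A pointwise layer with weights $V$ has the matrix $V\otimes I_m$. Suppose $V$ has full row rank and smallest singular value $\sigma$. If this layer follows a depthwise layer, the Courant–Fischer formula shows that the $j$th smallest singular value of the pair is at least $\sigma$ times that of the depthwise layer. Depthwise separable blocks of this kind therefore have layout-free lower bounds, although general standard convolutions do not.

## 6 Comparison with Existing Bounds

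We compare our results first with the analytic literature, and then with the covering number bound of Lin and Zhang (2019).

### 6.1 Sparse Polynomials and Singular Values

Table 1 lists the base $K$ in the inequality $\|f\|_A\le K^{k-1}\sup_E|f|$ for sets of measure $\delta$. Its last row comes from the filter (11) as $k\to\infty$.

| | Range | Base $K$ |
|---|---|---|
| Nazarov (1993) | $0<\delta\le1$ | $14/\delta$ |
| Akhtari and Vaaler (2019) | $\delta=1$ | $2$ |
| Corollary 7 | $0<\delta\le1$ | $1+\cot(\pi\delta/4)\le2/\delta$ |
| Necessary | $0<\delta<1$ | at least $\cot(\pi\delta/4)$ |

*Table 1: Constants in Turán's lemma on the circle.*

For example, take a $3\times3$ filter, so that $k=9$, and let $\delta=0.1$. Nazarov's constant bounds $\sup_E|f|/\|w\|_1$ below by about $7\cdot10^{-18}$, and (9) bounds it below by about $8\cdot10^{-10}$. No bound valid for all nine-tap filters can exceed $3\cdot10^{-9}$.

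Table 2 summarizes the consequences for singular values.

| Quantity, over all layouts | Earlier work | This paper |
|---|---|---|
| $s_1\cdots s_m$ | follows from Akhtari and Vaaler (2019) and (10) | the case $j=m$ of (3) |
| $s_1\cdots s_j$ | no bound known to us | asymptotically exact for every $j/m$ |
| $s_j$ | Nazarov (1993) and (10) give the base $j/(14m)$ | base $\sim\pi j/(4m)$, optimal as $j/m\to0$ |
| $s_1$ | uniformly positive (Walk et al., 2017) | order (6) and exact asymptotics (5) |

*Table 2: Layout-free lower bounds for singular values.*

### 6.2 Covering Numbers

Let $\mu(W,Z)$ be the output of $c$ real filters with $k$ taps on an input $Z$. Lin and Zhang (2019) bound the logarithm of the $\epsilon$-covering number $\mathcal N$ of $\{\mu(W,Z):\|W\|_F\le a\}$ by $ck\ln(1+2a\sqrt m\,\|Z\|_F/\epsilon)$. Their factor $ck$ is attained on every nonzero input, at a scale that does not depend on the tap offsets.

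**Proposition 12.** *Let $Z$ be a real single-channel image with $b\ge1$ nonzero pixels. Suppose the filters are applied at every position where they meet one of these pixels. Then*
$$\ln\mathcal N\ge ck\,\ln\frac{2^{1-b}\,a\,\|Z\|_1}{\epsilon}.$$

**Proof.** The map from one filter to its output is $w\mapsto w\,\Omega(Z)$, where the $k$ rows of $\Omega(Z)$ are distinct translates of $Z$. The product of its singular values is at least $(2^{1-b}\|Z\|_1)^k$. This follows from (3) when $b\ge2$ and is immediate when $b=1$. The set of outputs is therefore a $ck$-dimensional ellipsoid whose volume is at least that of a ball of radius $2^{1-b}a\|Z\|_1$. Dividing by the volume of a ball of radius $\epsilon$ gives the claim. ∎

## 7 Conclusion

The $\ell_1$ norm of a filter and its number of taps bound every singular value of a depthwise convolution from below, whatever the layout. Asymptotically, the ordinary one-dimensional layout is the worst one, both for products of the smallest singular values and for the smallest singular value itself. Both facts come from one pointwise bound for sparse polynomials.

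Two constants remain undetermined. For a single singular value with $j/m=\delta$ bounded away from zero, we know only that the best base lies between $\mathscr T(\delta)$ and $\tan(\pi\delta/4)$. When $k$ grows with $m$, we have not found the best constant $c_0$ in (6).
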